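# Self Model Selection in Every State: Greedy Reinforcement Learning With Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Greedy, the learner that plays the optimal policy of its empirical model and gives untried actions the largest possible value. Pacchiano, Dann and Gentile observed that model selection among independent copies of Greedy makes it reliable on a multi-armed bandit. We show that this remedy can have linear regret for a number of rounds exponential in the number of states. We then show that a local version works in every finite episodic Markov decision process: list each action about $\sqrt T$ times and run Greedy unchanged. The expected regret after $T$ episodes is $\tilde O(\sqrt{\Gamma HNT})$, where $N$ is the number of state-action pairs, $H$ is the horizon, and $\Gamma$ bounds the number of successors of a pair. No bonus, confidence set or injected noise is used. For tabular contextual bandits the regret is at most $2\sqrt{NT}$. For Lipschitz continuous actions, Greedy on a fine grid attains the optimal exponent of $T$ with no duplication at all.

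## 1 INTRODUCTION

An online model selection method runs a pool of base learners and tries to do nearly as well as the best one. General methods are based on mirror descent (Agarwal et al., 2017; Arora et al., 2021) or on regret balancing (Abbasi-Yadkori et al., 2020). Pacchiano, Dann and Gentile (2024) showed that regret balancing can compete with the *realized* regret of the best base learner. It then makes sense to fill the pool with copies of one algorithm, which they call self model selection. In their first experiment, ten copies of Greedy combine into a reliable learner, although each copy has linear expected regret. Can selection among lucky and unlucky runs replace designed exploration in reinforcement learning?

An example shows the obstacle. Suppose one action always pays $1/4$ and another pays a fair coin. If the first toss is zero, Greedy abandons the better action forever. A few copies fix this, since one of them will probably be lucky. Now present the same choice in $S$ different states. A good copy must be lucky in almost all of them, which is exponentially unlikely.

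We therefore duplicate the actions in place of the learner. Each action is offered under $m$ names, called *clones*, and Greedy treats them as unrelated. Its own maximization then performs self model selection separately in each state. It needs one lucky clone per state, and different states may use different clones.

The usual analysis does not give a $\sqrt T$ bound for this scheme. The luckiest clone can underestimate its action by about $1/m$, which costs $T/m$. Splitting the data among $m$ clones appears to cost a further $\sqrt{mT}$. No choice of $m$ brings the sum below order $T^{2/3}$.

In this work we prove that the cost of splitting is only of order $m+\sqrt T$, up to logarithms. Greedy leaves a clone when its average becomes unremarkable, so most clones receive very few samples. We establish this in arbitrary finite episodic Markov decision processes (MDPs), where the values by which clones are compared keep changing. The table summarizes the dependence on $T$.

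| Way of running Greedy | Worst-case expected regret |
|---|---|
| Independent copies under any meta-learner | $\Omega(T)$ for $T\le e^{S/8}/2$ (Theorem 4.1) |
| $m$ initial trials per action, data pooled | $\Omega(T^{2/3})$ for every $m$ (Proposition 4.2) |
| $m\approx\sqrt T$ clones per action, data kept apart | $\tilde O(\sqrt T)$ (Theorem 3.1) |

## 2 SETUP AND NOTATION

The environment is an episodic MDP with $S$ states, partitioned into nonempty layers $\mathcal S_1,\dots,\mathcal S_H$. A further layer $\mathcal S_{H+1}$ holds one terminal state. Playing a state-action pair $e=(s,a)$ with $s\in\mathcal S_h$ produces a random outcome $(r,s')\in[0,1/H]\times\mathcal S_{h+1}$ with unknown distribution. The return of an episode thus lies in $[0,1]$.

Let $c_h=(H-h+1)/H$. A function $f$ on the states is *admissible* if $0\le f\le c_h$ on each $\mathcal S_h$. Write $\mathcal Bf(e)=\mathbb E[r+f(s')\mid e]$. The optimal values and gaps are
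$$Q^\star=\mathcal BV^\star,\qquad V^\star(s)=\sup_aQ^\star(s,a),\qquad \Delta(s,a)=V^\star(s)-Q^\star(s,a),$$
with $V^\star=0$ at the terminal state.

In round $t$ the learner chooses a policy $\pi_t$. An initial state $s_{t,1}$ is then drawn from a fixed distribution on $\mathcal S_1$, and the policy is followed for one episode. The states and pairs it visits are $s_{t,h}$ and $e_{t,h}$. With $v^\pi$ the expected return of $\pi$ and $v^\star=\mathbb EV^\star(s_{t,1})$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T(v^\star-v^{\pi_t}).$$

We attach to each pair an independent i.i.d. sequence of outcomes, and its $i$-th play reveals the $i$-th outcome $(r_{e,i},s'_{e,i})$. Put
$$\widehat{\mathcal B}_nf(e)=\frac1n\sum_{i=1}^n\big(r_{e,i}+f(s'_{e,i})\big).$$
We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The notation $\tilde O$ hides logarithmic factors.

**Base learner.** Our only base learner is Greedy (Algorithm 1). In round $t$ it is offered a finite *menu* $\mathcal M_t$ of pairs, whose part $\mathcal M_t(s)$ at each state is nonempty. The menus are deterministic and nondecreasing in $t$. On a multi-armed bandit, Greedy is UCB with confidence scaling zero.

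### 2.1 Realized Shortfall and Redundancy

The first definition measures how unlucky a realization is.

**Definition 2.1 (shortfall).** The shortfall of a pair $e$, and that of the menu in round $t$, are
$$\ell(e)=\sup_{n\ge1}\big(Q^\star(e)-\widehat{\mathcal B}_nV^\star(e)\big)^+,\qquad 
\lambda_t=\sum_{h=1}^H\max_{s\in\mathcal S_h}\ \min_{e\in\mathcal M_t(s)}\big(\Delta(e)+\ell(e)\big).$$

Both are random variables. Because of the minimum, $\lambda_t$ is small as soon as every state has one near-optimal action with a favorable outcome sequence.

**Definition 2.2 (redundancy).** Let $1\le\Gamma\le S$. A menu is *$(G,\xi,\Gamma)$-redundant* if it can be partitioned into $G$ groups such that:

1. the pairs of a group share the same state;
2. together they have at most $\Gamma$ possible successor states;
3. $|\mathcal Bf(e)-\mathcal Bf(e')|\le\xi$ for all $e,e'$ in the same group and all admissible $f$.

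The partition is used only in the analysis. Greedy does not know it.

### 2.2 Running Examples

**Cloned actions.** Take an MDP with $N$ pairs, each with at most $\Gamma\le S$ successors. In round $t$, offer the clones $(s,a,1),\dots,(s,a,m_t)$ of every pair $(s,a)$. Playing a clone executes $a$, but the outcome is recorded for that clone alone. This menu is $(N,0,\Gamma)$-redundant, and cloning does not change $V^\star$.

**Tabular contextual bandits.** This is the case $H=1$, with the initial state as the context.

**Continuous actions.** The action set is $[0,1]^k$, and $|\mathcal Bf(s,a)-\mathcal Bf(s,a')|\le L\|a-a'\|_\infty$ for all admissible $f$. The menu is a uniform grid, whose neighboring points act as approximate clones.

## 3 SELF MODEL SELECTION IN EVERY STATE

All our upper bounds concern the following algorithm. They hold for any tie-breaking rule based on past episodes and independent randomness.

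> **Algorithm 1: Greedy**
>
> **Input:** menus $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$
>
> **For** rounds $t=1,2,\dots$
>
> 1. Let $n_t(e)$ be the number of earlier plays of $e$. Set $\widehat V_t=0$ at the terminal state.
> 2. For $h=H,\dots,1$, each $s\in\mathcal S_h$ and each $e\in\mathcal M_t(s)$, set
> $$\widehat Q_t(e)=\begin{cases}c_h&\text{if }n_t(e)=0,\\ \widehat{\mathcal B}_{n_t(e)}\widehat V_t(e)&\text{otherwise,}\end{cases}\qquad \widehat V_t(s)=\max_{e\in\mathcal M_t(s)}\widehat Q_t(e).$$
> 3. Play a policy $\pi_t$ that maximizes $\widehat Q_t$ in each state, and record the outcomes.

### 3.1 Selection Through Cloning

Choosing one clone of every pair defines an empirical model of the original MDP. With $m$ clones there are $m^N$ such models. Step 2 selects the one with the highest value, using $O(\Gamma Nm)$ operations. Our main result is that this selection explores efficiently.

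**Theorem 3.1.** Consider any MDP with $N$ pairs, each with at most $\Gamma\le S$ successors. With $m_t=\lceil\sqrt{Ht/(\Gamma N)}\,\rceil$ clones per action, Greedy satisfies, for all $T$,
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(\sqrt{\Gamma HNT}\big).$$
With the parameter-free choice $m_t=\lceil\sqrt t\,\rceil$, it satisfies $\mathbb E\,\mathrm{Reg}(T)=\tilde O(\Gamma N\sqrt T)$.

For a single layer, a direct argument removes the logarithms.

**Theorem 3.2.** Let $H=1$. With a fixed number $m$ of clones per action,
$$\mathbb E\,\mathrm{Reg}(T)\le Nm+\frac{T}{m+1}.$$
For $T\ge N$ and $m=\lfloor\sqrt{T/N}\rfloor$, this is at most $2\sqrt{NT}$.

The latter bound is minimax optimal up to a constant (Lattimore and Szepesvári, 2020).

### 3.2 Selection Through Redundancy

Theorem 3.1 follows from a guarantee for Greedy on any menu, stated in terms of the realized shortfall.

**Theorem 3.3.** Suppose $\mathcal M_T$ has $K$ pairs and is $(G,\xi,\Gamma)$-redundant. Let $\iota=3\ln(2KT)$. For a universal constant $C$,
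$$\mathbb E\,\mathrm{Reg}(T)\le\frac32\sum_{t=1}^T\mathbb E\lambda_t+C\Big(\iota^{10}\,\Gamma K+\iota^5\sqrt{\Gamma GHT}+\iota^4\,\xi HT\Big).$$

The square root contains the number of groups $G$. Apart from logarithms, the size $K$ of the menu enters only additively. Redundant actions can therefore drive the shortfall down at a small price.

The proof has two main ingredients. First, the estimate of the chosen action is at least the pooled estimate of its group, so it is rarely much too low. Second, a stopped random walk whose running average has little negative mass also has little positive mass in expectation (Lemma B.2). Together they show that the chosen estimates are not much too high.

The theorem also applies when the redundancy is a feature of the problem.

**Corollary 3.4.** In the continuous-action example, let $q=\lceil T^{1/(k+2)}\rceil$. Greedy on the uniform grid with $q\lceil q^{1/k}\rceil$ points per axis satisfies
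$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big((S^2+HL)\,T^{\frac{k+1}{k+2}}\Big),$$
with constants depending on $k$.

No algorithm improves this exponent, even with one state (Kleinberg et al., 2008).

### 3.3 Discussion, Comparison to the Literature

Independent copies were used to boost confidence by Cutkosky et al. (2020) and Arora et al. (2021). Afshar and Pacchiano (2025, Theorem 5) analyze self model selection with about $\ln(1/\delta)/p$ copies of a learner that succeeds with probability $p$. For Greedy, $p$ can be exponentially small. Theorem 4.1 shows that no better meta-learner avoids this cost, whereas Theorem 3.1 is polynomial in all parameters.

Greedy can have linear regret even with two arms (see Banihashem et al., 2023). It is known to succeed under sufficiently diverse contexts (Kannan et al., 2018; Bastani et al., 2021). Closest to our work, Bayati et al. (2020) and Jedor et al. (2021) analyze it on bandits with many arms. They use the idea that one arm whose running average stays high protects the whole run, and our proof of Theorem 3.2 is a short variant of that argument. It does not extend directly to MDPs, where all past samples of an action are revalued whenever later states change. To our knowledge, Theorem 3.1 is the first $\sqrt T$ guarantee for unmodified Greedy, after a relabeling of actions, in arbitrary finite episodic MDPs.

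Other methods also avoid confidence bonuses. They use very large initial values (Szita and Lőrincz, 2008), injected noise (Russo, 2019; Xiong et al., 2022), or a prescribed even split of each arm's data into batches (Cassel et al., 2025). Here Greedy allocates the data itself. Beyond one trial of each listed action, exploration comes from the upward bias of a maximum of averages, the effect that double Q-learning is designed to remove (van Hasselt, 2010).

We do not improve the minimax rate of tabular reinforcement learning. In our normalization it is $\sqrt{NT}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). Theorem 3.1 is within a factor $\tilde O(\sqrt{\Gamma H})$ of it.

## 4 LOWER BOUNDS

We first consider the protocol of Pacchiano et al. (2024). A meta-learner picks a copy of Greedy before each episode, and each copy learns only from its own episodes. We allow any number of copies, so restarts are covered.

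**Theorem 4.1.** Let $H=1$, with $S$ equally likely states. In each state, action 1 pays $1/4$ and action 2 pays a fair coin. Every meta-learner over copies of Greedy that break ties toward action 1 has
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac T{32}\big(1-Te^{-S/8}\big).$$

On this instance, cloning gives regret at most $2\sqrt{2ST}$. Showing the initial state to the meta-learner does not remove the obstacle, since one can prepend a layer with a single state and halve the rewards.

One might suspect that cloning works only because it forces $m$ trials of every action, as R-max does (Brafman and Tennenholtz, 2002). Part (b) below rules this out.

**Proposition 4.2.** Let $1\le m\le T/2$. In the worst case over two-armed bandits:

**(a)** Greedy with $m$ clones per arm has expected regret at least $\max\{m/2,\ T/(16m)\}$.

**(b)** Playing each arm $m$ times and then following the larger overall average has expected regret at least $\max\{m/2,\ 3T/(256\sqrt m)\}=\Omega(T^{2/3})$.

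## 5 CONCLUSIONS

Self model selection makes Greedy an efficient reinforcement learner when the selection takes place separately in every state. Duplicating the actions achieves this without changing the algorithm, and continuous action sets supply the necessary redundancy by themselves.

Our guarantees hold in expectation and for finite state spaces, and we have not optimized their logarithmic factors. We do not know whether the factor $\sqrt{\Gamma H}$ is necessary for Greedy. It is also open whether redundancy can play the same role under function approximation.

## References

- Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- A. Afshar and A. Pacchiano. Improved training mechanism for reinforcement learning via online model selection. arXiv:2512.02214, 2025.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
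- R. Arora, T. Marinov and M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning under myopic behavior. NeurIPS, 2023.
- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
- M. Bayati, N. Hamidi, R. Johari and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. NeurIPS, 2020.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- D. Burkholder. Martingale transforms. Annals of Mathematical Statistics, 1966.
- A. Cassel, O. Levy and Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. AAAI, 2025.
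- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- M. Jedor, J. Louëdec and V. Perchet. Be greedy in multi-armed bandits. arXiv:2101.01086, 2021.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- D. Lindley. The theory of queues with a single server. Proceedings of the Cambridge Philosophical Society, 1952.
- A. Pacchiano, C. Dann and C. Gentile. Data-driven online model selection with regret guarantees. AISTATS, 2024. arXiv:2306.02869.
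- D. Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS, 2019.
- I. Szita and A. Lőrincz. The many faces of optimism: a unifying approach. ICML, 2008.
- H. van Hasselt. Double Q-learning. NeurIPS, 2010.
- Z. Xiong, R. Shen, Q. Cui, M. Fazel and S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.
- Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, Y. Chen, J. Lee and S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

# Appendix

## A DETAILS ON THE LOWER BOUNDS

**Proof of Theorem 4.1.** Number the copies in order of first use, so that only copies $1,\dots,T$ matter. Give each its own outcome sequences. Call a state *trapped* for a copy if that copy's first outcome of action 2 in the state is zero.

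By Hoeffding's inequality, a given copy has fewer than $S/4$ trapped states with probability at most $e^{-S/8}$. So with probability at least $1-Te^{-S/8}$, all $T$ copies have at least $S/4$ trapped states. The state of round $t$ is independent of the outcome sequences and the chosen copy. Hence the expected number of rounds whose state is trapped for the chosen copy is at least $(T/4)(1-Te^{-S/8})$.

In a trapped state, a copy plays the actions $1,2,1,1,\dots$ in this order. At least half of every prefix consists of action 1, which has gap $1/4$. The bound follows. ∎

**Proof of Proposition 4.2.** With deterministic rewards $0$ and $1/2$, both algorithms play the worse arm $m$ times. This gives the two bounds $m/2$.

For (a), take a Bernoulli arm with mean $1/(2m)$ and a deterministic arm paying $1/(4m)$. With probability at least $1/2$, the first outcomes of all $m$ clones of the Bernoulli arm are zero. Each of these clones is then played at most once, and the regret is at least $(T-m)/(4m)\ge T/(8m)$.

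For (b), take a fair coin and a deterministic arm paying $1/2-1/(4\sqrt m)$. A sum $X$ of $m$ random signs satisfies $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(X<-\sqrt m/2)\ge3/32$. With at least this probability, the first $m$ tosses average less than the deterministic reward. The coin is then never played again, and the regret is at least $(T-m)/(4\sqrt m)\ge T/(8\sqrt m)$. ∎

## B ANALYSIS COMMON TO ALL MENUS

The first lemma is a consequence of the classical recursion of Lindley (1952).

**Lemma B.1.** For every pair $e$ and $x\in[0,1]$, we have $\mathbb P(\ell(e)\le x)\ge x$. If $\mathcal J_1,\dots,\mathcal J_p$ are fixed sets of at least $m$ pairs each, then
$$\mathbb E\min_{e\in\mathcal J_1}\ell(e)\le\frac1{m+1},\qquad \mathbb E\max_{i\le p}\min_{e\in\mathcal J_i}\ell(e)\le\frac{1+\ln p}m.$$

*Proof.* Since $\ell(e)\le Q^\star(e)$, we may assume $0<x<Q^\star(e)$. The variables
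$$\zeta_i=r_{e,i}+V^\star(s'_{e,i})-Q^\star(e)+x$$
are i.i.d., have mean $x$, and lie in $[-1,1]$. Let $I=\inf_{n\ge1}\sum_{i\le n}\zeta_i$. It is integrable, because $I\le1$ and Hoeffding's inequality gives $\mathbb EI^-\le\sum_nne^{-2nx^2}<\infty$.

Separating the first step gives $I=\zeta_1-(I')^-$, where $I'$ has the same law as $I$. Taking expectations yields $\mathbb EI^+=x$. As $I\le1$, it follows that $\mathbb P(I>0)\ge x$. On this event $\ell(e)\le x$.

Shortfalls of distinct pairs are independent. The two expectations are therefore at most $\int_0^1(1-x)^m\,dx$ and $\int_0^\infty\min\{1,pe^{-mx}\}\,dx$, respectively. ∎

The next lemma is what avoids the term $\sqrt{KT}$.

**Lemma B.2 (stopped averages).** Let $\eta_1,\eta_2,\dots$ be identically distributed and centered, with $|\eta_i|\le1$. Suppose they are adapted to a filtration $(\mathcal G_n)$ and that $\eta_{n+1}$ is independent of $\mathcal G_n$. Let $X_n=\sum_{i\le n}\eta_i$, let $\tau\le T$ be a stopping time, and let $\iota\ge\max\{2,\ln(2T^3)\}$. Then
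$$\mathbb E\sum_{1\le n<\tau}\frac{|X_n|}n\le32\,\iota^4\;\mathbb E\sum_{1\le n<\tau}\frac{X_n^-}n+12\,\iota^2.$$

*Proof.* Put $\sigma^2=\mathbb E\eta_1^2$, $\mu=\mathbb E|X_\tau|$ and $Y=\sum_{1\le n<\tau}X_n^-/n$. By optional stopping, $\mathbb EX_\tau^-=\mu/2$, and $\mathbb E|X_\rho|\le\mu$ for every stopping time $\rho\le\tau$. Taking $\rho=n\wedge\tau$ gives
$$\mathbb E\sum_{1\le n<\tau}\frac{|X_n|}n\le(1+\ln T)\mu\le\iota\mu.\tag{1}$$

*Step 1: $\mu$ controls the duration.* This is the weak-type argument for square functions (Burkholder, 1966). For $x\ge1$, let $\rho$ be the minimum of $\tau$ and the first time that $|X_n|\ge x$. Then $|X_\rho|\le2x$, so
$$\sigma^2\,\mathbb E\rho=\mathbb EX_\rho^2\le2x\mu,\qquad \mathbb P(\rho<\tau)\le\mu/x.$$
Markov's inequality gives $\mathbb P(\sigma\sqrt\tau>x)\le3\mu/x$. Integrating over $1\le x\le\sqrt T$ and using $3\ln T\le\iota$, we obtain
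$$\sigma\,\mathbb E\sqrt\tau\le1+\iota\mu/2.\tag{2}$$

*Step 2: a negative endpoint is preceded by negative values.* By Bernstein's inequality and a union bound, with probability at least $1-1/T$,
$$|X_j-X_i|\le\sigma\sqrt{2\iota(j-i)}+\iota\qquad\text{for all }0\le i<j\le T.$$
Suppose this holds and $\tau\ge1$. Set $a=1/(8\iota^3)$ and $u=\lceil a\tau\rceil\le\tau$. Comparing $X_\tau$ with each of the preceding $u$ values and averaging gives
$$X_\tau^-\le\frac1u\sum_{n=\tau-u}^{\tau-1}X_n^-+\sigma\sqrt{2\iota u}+\iota\le\frac Ya+\frac{\sigma\sqrt\tau}{2\iota}+\sqrt{2\iota}+\iota.$$
The last bound is trivial when $\tau=0$, and off the event we have $X_\tau^-\le T$. Taking expectations and using (2),
$$\frac\mu2\le8\iota^3\,\mathbb EY+\frac\mu4+\frac1{2\iota}+\sqrt{2\iota}+\iota+1\le8\iota^3\,\mathbb EY+\frac\mu4+3\iota.$$
Hence $\mu\le32\iota^3\,\mathbb EY+12\iota$. Substituting in (1) proves the lemma. ∎

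## C PROOFS FOR REDUNDANT MENUS

Fix $T$ and a partition of $\mathcal M_T$ as in Definition 2.2. Since $\Gamma,H,G\le K$, the choice $\iota=3\ln(2KT)$ meets the condition of Lemma B.2 and satisfies $e^\iota\ge3K\Gamma HT^2$.

Let $P_e$ be the law of the successor of $e$, and $\widehat P_{e,n}$ its empirical law after $n$ plays. We write $P_ef$ and $\mathrm{Var}_e(f)$ for the mean and variance of $f$ under $P_e$. By backward induction, $\widehat V_t$ is admissible.

**Definition C.1.** Let $\mathcal E$ be the event that both statements below hold.

1. For all $e\in\mathcal M_T$, all $1\le n\le T$ and all successors $s'$ of $e$,
$$|\widehat P_{e,n}(s')-P_e(s')|\le\sqrt{2\iota P_e(s')/n}+\iota/n.$$
2. Suppose a group is played at least $n\ge1$ times by round $T$, and its $i$-th play uses pair $e_i$ with outcome $(r_i,s_i')$. Then for all admissible $f$,
$$\frac1n\sum_{i=1}^n\big(r_i+f(s_i')-\mathcal Bf(e_i)\big)\ge-\sqrt{\iota\Gamma/n}.$$

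**Lemma C.2.** $\mathbb P(\mathcal E)\ge1-1/(HT)$.

*Proof.* By Bernstein's inequality, the first statement fails with probability at most $2K\Gamma Te^{-\iota}$.

In the second statement, the left side is affine in at most $\Gamma$ values of $f$, and these range over a box. It suffices to check its at most $2^\Gamma$ vertices. For a fixed vertex, the summands are martingale differences whose conditional ranges have length at most one. We extend them by zeros after the last play. By the Azuma–Hoeffding inequality, a given group and $n$ fail with probability at most $2^\Gamma e^{-2\iota\Gamma}\le e^{-\iota}$. A group is played at most once per episode, so $n\le T$.

The total failure probability is at most $3K\Gamma Te^{-\iota}\le1/(HT)$. ∎

Define the value error and the *surplus* by
$$w_t=\widehat V_t-V^\star,\qquad b_{t,h}=\widehat V_t(s_{t,h})-\mathcal B\widehat V_t(e_{t,h}).$$
Both are bounded by one in absolute value. With sums running over $t\le T$ and $h\le H$, let
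$$R=\mathbb E\,\mathrm{Reg}(T),\qquad \Lambda=\sum_t\mathbb E\lambda_t,\qquad W=\mathbb E\sum_{t,h}\mathrm{Var}_{e_{t,h}}(w_t),$$
$$U=\mathbb E\sum_{t,h}|b_{t,h}|,\qquad U_-=\mathbb E\sum_{t,h}b_{t,h}^-.$$

**Lemma C.3.** $R\le\Lambda+U$ and $W\le2\Lambda+4U$.

*Proof.* Suppose $\widehat V_t\ge V^\star-x$ on $\mathcal S_{h+1}$ for some $x\ge0$. For $s\in\mathcal S_h$ and $e\in\mathcal M_t(s)$, we then have
$$\widehat Q_t(e)\ge V^\star(s)-\Delta(e)-\ell(e)-x.$$
For a tried pair this follows from the definition of $\ell(e)$. For an untried pair it follows from $c_h\ge V^\star(s)$. Backward induction gives $w_t\ge-\lambda_t$ on $\mathcal S_1$.

The definitions also give
$$w_t(s_{t,h})-P_{e_{t,h}}w_t=b_{t,h}-\Delta(e_{t,h}).\tag{3}$$
The function $w_t$ is fixed before episode $t$ and vanishes at the terminal state. Summing (3) over $h$ therefore gives $\mathbb Ew_t(s_{t,1})=\mathbb E\sum_h(b_{t,h}-\Delta(e_{t,h}))$. Telescoping $V^\star$ in the same way gives $R=\mathbb E\sum_{t,h}\Delta(e_{t,h})$. Hence $R\le U+\Lambda$.

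For the variances we telescope squares, as in Zhang et al. (2021):
$$\begin{aligned}
W&=\mathbb E\sum_{t,h}\big[w_t(s_{t,h+1})^2-(P_{e_{t,h}}w_t)^2\big]\\
&\le\mathbb E\sum_{t,h}\big[w_t(s_{t,h})^2-(P_{e_{t,h}}w_t)^2\big]\le2(U+R).
\end{aligned}$$
The last step uses $|w_t|\le1$ and (3). Substituting the bound on $R$ finishes the proof. ∎

**Lemma C.4.** $U_-\le\xi HT+2\sqrt{\iota\Gamma GHT}+1$.

*Proof.* If $e_{t,h}$ is untried, then $b_{t,h}\ge0$. Otherwise its group has $n\ge1$ earlier plays. The maximum $\widehat V_t(s_{t,h})$ is at least the count-weighted average of $\widehat Q_t$ over the group. On $\mathcal E$, in the notation of Definition C.1,
$$\widehat V_t(s_{t,h})\ge\frac1n\sum_{i=1}^n\big(r_i+\widehat V_t(s_i')\big)\ge\frac1n\sum_{i=1}^n\mathcal B\widehat V_t(e_i)-\sqrt{\frac{\iota\Gamma}n}\ge\mathcal B\widehat V_t(e_{t,h})-\xi-\sqrt{\frac{\iota\Gamma}n}.$$
Thus $b_{t,h}^-\le\xi+\sqrt{\iota\Gamma/n}$. For a group with $n_g$ plays in total, the square roots sum to at most $2\sqrt{\iota\Gamma n_g}$. By the Cauchy–Schwarz inequality, $\sum_g\sqrt{n_g}\le\sqrt{GHT}$. The complement of $\mathcal E$ contributes at most one to the expectation. ∎

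**Lemma C.5.** $U\le32\,\iota^4U_-+47\,\iota^5\sqrt{\Gamma KW}+100\,\iota^6\Gamma K$.

*Proof.* First plays of pairs contribute at most $K$ to $U$. Consider any other play, of a pair $e=e_{t,h}$ with $n=n_t(e)\ge1$. Decompose its surplus as
$$b_{t,h}=\frac{X_{e,n}}n+z_{t,h},\tag{4}$$
where
$$X_{e,n}=\sum_{i=1}^n\big(r_{e,i}+V^\star(s'_{e,i})-Q^\star(e)\big),\qquad z_{t,h}=(\widehat P_{e,n}-P_e)w_t.$$
Let $Z$ be the expected sum of $|z_{t,h}|$ over these plays.

*The correction term.* Subtracting the constant $P_ew_t$ from $w_t$ does not change $z_{t,h}$. On $\mathcal E$, the Cauchy–Schwarz inequality over the successors of $e$ gives
$$|z_{t,h}|\le\sqrt{\frac{2\iota\Gamma\,\mathrm{Var}_e(w_t)}n}+\frac{2\iota\Gamma}n.$$
Off $\mathcal E$ we have $|z_{t,h}|\le2$. The sum of $1/n$ over all these plays is at most $K(1+\ln T)\le K\iota$. Another application of the Cauchy–Schwarz inequality yields
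$$Z\le\iota\sqrt{2\Gamma KW}+2\iota^2\Gamma K+2\le\iota\sqrt{2\Gamma KW}+3\iota^2\Gamma K.\tag{5}$$

*The random walks.* Fix $e$, and let $\tau_e\le T$ be its total number of plays. Let $\mathcal G_n$ be generated by the initial states, the tie-breaking randomness, all outcomes of all other pairs, and the first $n$ outcomes of $e$. These determine whether an $(n+1)$-th play of $e$ takes place by round $T$. Hence $\tau_e$ is a stopping time. The next outcome of $e$ is independent of $\mathcal G_n$, so Lemma B.2 applies to $X_{e,n}$.

The plays of $e$ after the first correspond exactly to the indices $1\le n<\tau_e$. At each of them, (4) gives $X_{e,n}^-/n\le b_{t,h}^-+|z_{t,h}|$. Summing Lemma B.2 over the pairs,
$$\mathbb E\sum_e\sum_{1\le n<\tau_e}\frac{|X_{e,n}|}n\le32\iota^4(U_-+Z)+12\iota^2K.$$
With (4), this gives $U\le32\iota^4U_-+33\iota^4Z+13\iota^2K$. Substituting (5) and using $\iota\ge2$ proves the lemma. ∎

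**Proof of Theorem 3.3.** We use $\sqrt{xy}\le x/8+2y$ and then Lemma C.3:
$$47\iota^5\sqrt{\Gamma KW}\le\frac W8+4418\,\iota^{10}\Gamma K\le\frac U2+\frac\Lambda4+4418\,\iota^{10}\Gamma K.$$
Since $U\le HT$ is finite, Lemma C.5 rearranges to
$$U\le\frac\Lambda2+64\,\iota^4U_-+9036\,\iota^{10}\Gamma K.$$
The theorem follows from $R\le\Lambda+U$ and Lemma C.4. ∎

**Proof of Corollary 3.4.** Take the grid points to be the centers of the grid cells. Partition $[0,1]^k$ into $q^k$ cubes of side $1/q$. Each cube contains between $q$ and $2^kq$ grid points. The menu is therefore $(Sq^k,L/q,S)$-redundant, with $K\le2^kSq^{k+1}$.

In each state an optimal action exists by compactness, and its cube holds at least $q$ grid points with gap at most $L/q$. Lemma B.1 gives $\mathbb E\lambda_t\le H(L+1+\ln S)/q$. By Theorem 3.3,
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(\frac{H(L+1)T}q+S^2q^{k+1}+S\sqrt{Hq^kT}\Big).$$
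Substituting $q$ and using $H\le S$ gives the claim. ∎

## D PROOFS FOR CLONED ACTIONS

**Proof of Theorem 3.1.** The menu $\mathcal M_T$ is $(N,0,\Gamma)$-redundant and has $K=Nm_T$ pairs. In round $t$, each state has $m_t$ clones with gap zero. Lemma B.1 gives $\mathbb E\lambda_t\le H(1+\ln S)/m_t$. By Theorem 3.3,
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(H\sum_{t=1}^T\frac1{m_t}+\Gamma Nm_T+\sqrt{\Gamma HNT}\Big).$$

For $m_t=\lceil\sqrt{Ht/(\Gamma N)}\,\rceil$, this is $\tilde O(\sqrt{\Gamma HNT}+\Gamma N)$. If $T\ge\Gamma N$, the first term dominates. Otherwise $\mathrm{Reg}(T)\le T\le\sqrt{\Gamma NT}$.

For $m_t=\lceil\sqrt t\,\rceil$, all three terms are $O(\Gamma N\sqrt T)$, because $H\le N$. ∎

**Proof of Theorem 3.2.** For each state $s$, let $y_s=V^\star(s)-\min_e\ell(e)$, where the minimum runs over the $m$ clones of a fixed optimal action. Then $y_s\in[0,1]$, and the estimate of the minimizing clone is never below $y_s$. So whenever Greedy plays a clone in state $s$, that clone's estimate is at least $y_s$.

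Consider a clone in state $s$ that is played $n\ge2$ times in total. Just before its last play, its average reward was at least $y_s$. Its total reward is therefore at least $(n-1)y_s\ge ny_s-1$. The bound $ny_s-1$ is trivial for $n\le1$. Summing over the $Nm$ clones, the total reward of Greedy is at least
$$\sum_{t=1}^Ty_{s_{t,1}}-Nm.$$
The initial states are independent of the outcome sequences, so Lemma B.1 gives $\mathbb Ey_{s_{t,1}}\ge v^\star-1/(m+1)$. Hence $\mathbb E\,\mathrm{Reg}(T)\le Nm+T/(m+1)$. For $m=\lfloor\sqrt{T/N}\rfloor$, each of the two terms is at most $\sqrt{NT}$. ∎
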